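# A Characterization of the Learning Rules for Which Task Repetition Overcomes Forgetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent (GD), run for a fixed budget on each of several jointly separable classification tasks in a cyclic order, eventually learns all of them. We determine which other smooth, memoryless descent rules share this property. With finitely many steps per task, a rule is never trapped if and only if it is GD, up to a constant preconditioner and a scalar factor on the step. In continuous time, a rule is never trapped if and only if it is a mirror flow, up to a change of speed. Every other rule, at every sufficiently small budget, fails on some three jointly separable tasks: from an open set of initializations, it stays bounded and misclassifies a training point forever. The failing rules include smoothed sign and spectral descent, and gradient flow on a two-layer linear convolutional network. Under growth conditions, the remaining rules reach joint loss $\tilde O(1/J)$ after $J$ cycles at every budget, and have the same max-margin limit as joint training.

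## 1 Introduction

A continual learner sees one task at a time, and training on the current task can undo what it learned before. Experiments indicate that this forgetting often fades when tasks recur (Lesort et al., 2023). For linear classifiers and jointly separable tasks, this has been proved for weakly regularized training (Evron et al., 2023) and for plain GD (Jung, Cho and Yun, 2025).

Our starting point is the latter result. Jung et al. run $K$ steps of GD on each task in turn, with a step size that is small in terms of the joint margin. They show that the joint loss vanishes and that the iterates align with the joint max-margin solution. They conclude with the belief that the convergence extends to other model structures, and they leave larger step sizes open.

Is the recovery a property of repetition, or a property of GD? Changing the optimizer or the parametrization changes how a gradient moves the predictor. In joint training this is harmless, because any descent rule decreases the joint loss. In continual training, each stage is only guaranteed to decrease its own loss. The learner also has to fix its budget without knowing the joint margin, which depends on tasks it has not seen.

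We answer the question for all smooth descent rules of the form given in Section 2.2. The answer has two notable features.

- **Mirror geometry is necessary.** It is usually assumed because it makes an analysis possible. Here it follows from the sole requirement that the learner never gets stuck.
- **In discrete time, recovery characterizes GD.** A preconditioner cannot vary with the iterate, except by a scalar factor.

The closest negative result is that of Schliserman et al. (2026), who give a homogeneous model on which weakly regularized continual training fails. To our knowledge, no necessary and sufficient condition on the learner was known. Appendix A discusses further work.

### 1.1 Summary of Contributions

- In Section 3, we characterize the rules that are never trapped, for each number of steps per task and in continuous time (Theorem 3.1). For a large class of preconditioners, one trap captures any prescribed bounded set of initializations (Theorem 3.2).
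- In Section 4, we prove loss convergence and a joint max-margin bias for the surviving rules, at every budget (Theorems 4.1 and 4.2).
- In Section 5, we apply the characterization to specific optimizers and architectures.

## 2 Problem Setup

**Notation.** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $Df[\xi]$ for a directional derivative. The logistic loss is $\ell(z)=\ln(1+e^{-z})$, and $\sigma(z):=-\ell'(z)=1/(1+e^z)$. Throughout, $d\ge3$.

### 2.1 Continual Linear Binary Classification

We absorb labels into inputs, so $w\in\mathbb R^d$ classifies $x$ correctly when $\langle x,w\rangle>0$. Task $m\in\{1,\dots,M\}$ consists of finitely many points $x_i$, $i\in I_m$, with weights $\pi_i>0$. Its loss, its negative gradient and the joint loss are
$$
L_m(w)=\sum_{i\in I_m}\pi_i\,\ell(\langle x_i,w\rangle),\qquad g_m=-\nabla L_m,\qquad L=\sum_m L_m .
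$$
The tasks are **jointly separable** if some unit vector $u$ has $\min_i\langle x_i,u\rangle>0$. The largest such minimum is the **joint margin**.

Our counterexamples survive small changes of the weights. The weights can therefore be taken rational, in which case they are sample multiplicities divided by a common constant.

### 2.2 Algorithm: Sequential Training with a General Rule

A **rule** maps a predictor $w$ and a negative gradient $g$ to a velocity
$$
V(w,g)=\nabla_g\varphi(w,g),
$$
where $\varphi$ is $C^\infty$ on $\mathbb R^d\times\mathbb R^d$, is even in $g$, and satisfies $\nabla_g^2\varphi\succ0$. Thus $\langle g,V(w,g)\rangle>0$ for $g\neq0$. Setting $H(w):=\nabla^2_g\varphi(w,0)$, we have
$$
V(w,g)=H(w)g+O(\|g\|^3)\tag{1}
$$
locally uniformly in $w$. A rule is **linear** if $V(w,g)=H(w)g$. Every smooth positive definite matrix field $H$ defines a linear rule.

The tasks arrive cyclically. Each stage has a **budget** $h>0$ and makes $K$ updates
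$$
w\leftarrow w+\eta\,V(w,g_m(w)),\qquad \eta=h/K .
$$
We also allow $K=\infty$, meaning that the stage follows $\dot w=V(w,g_m(w))$ for time $h$. Sequential GD is the case $V(w,g)=g$.

After linear interpolation, a **run** is a path with
$$
\dot w(t)=V\big(\underline w,\,g_{m(t)}(\underline w)\big).\tag{2}
$$
Here $m(t)$ is the current task, $\underline w=w(\eta\lfloor t/\eta\rfloor)$ if $K<\infty$, and $\underline w=w(t)$ if $K=\infty$. We write $w_J=w(JMh)$ for the iterate after $J$ cycles.

## 3 Which Rules Learn Jointly Separable Tasks

### 3.1 Definitions

**Definition 3.1.** A run is **trapped** if it is bounded and some training point is misclassified at all sufficiently large times.

The joint flow $\dot w=V(w,-\nabla L(w))$ is never bounded on separable data, whatever the rule. Indeed, $\nabla L$ has no zero, so on a compact set $L$ would decrease at a rate bounded away from zero.

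**Definition 3.2.** A rule is a **rescaled mirror flow** if
$$
V(w,g)=c(w,g)\,\nabla^2\Phi(w)^{-1}g
$$
for a continuous $c>0$ and a smooth $\Phi$ with $\nabla^2\Phi\succ0$. It is **rescaled GD** if $\Phi$ can be taken quadratic. It is **$K$-admissible** if $K=\infty$ and it is a rescaled mirror flow, or if $K<\infty$ and it is rescaled GD.

### 3.2 The Characterization

**Theorem 3.1.** *Let $V$ be a rule and $K\in\{1,2,\dots,\infty\}$.*

1. *If $V$ is $K$-admissible, then no run on jointly separable tasks is bounded, for any number of tasks, budget or initialization.*
2. *Otherwise, there are $h_0>0$ and a nonempty open set $\mathcal B$ with the following property. For every $h\le h_0$, there are three jointly separable tasks on which every run started in $\mathcal B$ is trapped.*

*The tasks in part 2 have at most $6d$ points in total, with norms and weights bounded independently of $h$. If $V(w,g)$ is not parallel to $H(w)g$ for some $(w,g)$, they can be chosen independently of $h$ and $K$.*

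The proof is in Appendix B. It identifies three obstructions and shows that there are no others.

1. If $V(w,g)$ is not parallel to $H(w)g$, three velocities can cancel even though the three gradients lie in an open half-space.
2. Three gradients orthogonal to a separator $u$ and summing to zero move the predictor around a small triangle. Unless $H$ is of mirror type, some such triangle fails to close, and each cycle loses order $h^2$ of progress along $u$.
3. Explicit steps add a drift of order $h^2/K$. This drift and the previous one both vanish only if $H$ is constant up to a scalar.

The main work is to turn these drifts into a trap that lasts forever, using only logistic losses on separable data.

### 3.3 Traps That Capture All Bounded Initializations

**Theorem 3.2.** *Let $K=\infty$, and let $V=H(w)g$ be a linear rule that is not a rescaled mirror flow. Suppose that $H$ is real analytic and has condition number $O(1+\|w\|^2)$. Then part 2 of Theorem 3.1 holds for every bounded set $\mathcal B$, with $h_0$ depending on $\mathcal B$.*

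*Moreover, there are $\varepsilon>0$ and a ball $\mathcal B'$, independent of $h$, such that the joint margin is at least $\varepsilon h$ and the runs stay in $\mathcal B'$. This remains true if $\dot w$ is perturbed by any term of norm at most $\varepsilon h$ while $w\in\mathcal B'$.*

The proof is in Appendix B.7. Explicit steps perturb $\dot w$ by $O(h/K)$, so the theorem also covers all sufficiently large finite $K$.

**Remark (the order of the margin is sharp).** Fix a linear rule and a ball. Consider three tasks with bounded points, total weight of order one, and joint margin $\gamma$. In the ball, $\|\nabla L\|\gtrsim\gamma$, and one cycle moves $w$ by $-hH\nabla L+O(h^2)$. If $h/\gamma$ is small, each cycle therefore lowers $L$ by a fixed amount, and the run leaves the ball. So for these rules a safe budget must depend on the joint margin, and the threshold is $h\asymp\gamma$.

## 4 Admissible Rules: Loss Convergence and Implicit Bias

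Theorem 3.1 assumes nothing at infinity. To pass from escape to convergence, we need some control there.

**Assumption 4.1 (polynomial growth).** The rule is $K$-admissible. There are $0\le q_0<2$ and $q\ge0$ such that, for $g$ in any bounded set and some constant $C$,
$$
C^{-1}(1+\|w\|)^{-q_0}I\preceq\nabla^2\Phi(w),\qquad
\|\nabla^2\Phi\|,\ c,\ 1/c,\ \|D^2V\|\le C(1+\|w\|)^q .
$$
If $K<\infty$, then also $c\le C$.

**Theorem 4.1.** *Under Assumption 4.1, every run on jointly separable tasks, at every budget $h>0$, exists for all time and satisfies*
$$
L(w_J)\le (\ln J)^{O(1)}/J\qquad\text{as }J\to\infty.
$$

**Theorem 4.2.** *Suppose in addition that $R^{-p}\Phi(Rw)\to\Psi(w)$ for every $w$ as $R\to\infty$, where $p>1$ and $\Psi$ is differentiable and strictly convex. Then*
$$
\frac{w(t)}{\ln t}\longrightarrow\hat w:=\operatorname*{arg\,min}\{\Psi(w):\langle x_i,w\rangle\ge1\text{ for all }i\}.
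$$

The proofs are in Appendix C. The limit does not depend on how the data are divided into tasks, so it is also the limit of joint training ($M=1$).

## 5 Beyond Plain Gradient Descent: Examples

**Corollary 5.1 (optimizers).** *A rule $V(g)$ that does not depend on $w$ is $K$-admissible if and only if $V(g)$ is parallel to $Hg$ for all $g$. Otherwise, one fixed jointly separable problem traps it from an open set, for all $K$ and all small $h$.*

This is immediate from Definition 3.2 and Theorem 3.1. Fix $\epsilon>0$. Global normalization, $g/\sqrt{\|g\|^2+\epsilon}$, is admissible, and Theorems 4.1 and 4.2 apply to it. The following two rules have $H=\epsilon^{-1/2}I$ and are not admissible:

- coordinatewise normalization $g_j/\sqrt{g_j^2+\epsilon}$, a memoryless form of Adam;
- spectral normalization $G(G^\top G+\epsilon I)^{-1/2}$ on matrices with at least two rows and two columns, a memoryless form of Muon.

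Next consider architectures. Gradient flow on a two-layer diagonal network has $H(w)\propto\operatorname{diag}\big((w_j^2+\alpha^2)^{1/2}\big)$ (Woodworth et al., 2020). This is a mirror flow satisfying Assumption 4.1, so it learns all jointly separable tasks.

Weight sharing changes the answer. Let an input $X\in\mathbb R^{k\times l}$ consist of $k$ disjoint patches of size $l$. A two-layer linear convolutional network with filters $B$ and readout $A$ computes $\langle X,AB\rangle$. Stack the parameters as $\Theta=\binom{A}{B^\top}$.

**Corollary 5.2 (architectures).** *Fix $\alpha>0$ and train $(A,B)$ by sequential gradient flow.*

1. *Let $k=1$ and $\Theta(0)\Theta(0)^\top=\alpha I$. On jointly separable tasks and at every budget, the joint loss vanishes and $AB$ converges in direction to the joint $\ell_2$ max-margin solution.*
2. *Let $k,l\ge2$. For every small $h$, there are three jointly separable tasks on which $AB$ is trapped whenever $\Theta(0)\Theta(0)^\top$ is close enough to $\alpha I$. Joint gradient flow from the same initialization drives the loss to zero.*

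Gaussian entries with variance $\alpha/\text{width}$ satisfy the condition in part 2 with probability tending to one as the width grows. The proof is in Appendix D.

## 6 Conclusion

Among smooth memoryless rules, repetition is reliable exactly for rescaled GD in discrete time and for rescaled mirror flow in continuous time. For every other rule, three jointly separable tasks can undo one another's progress forever.

**Future Works.** The characterization does not cover learners with hidden state, such as momentum methods or networks whose predictor does not determine its own dynamics. Corollary 5.2 concerns gradient flow, because a GD step on $(A,B)$ is not an explicit step on $AB$. Our traps also use the cyclic order, and we leave random orders open.

## A Other Related Works

**Continual learning beyond linear parametrizations.** Schliserman et al. (2026) reduce weakly regularized training of homogeneous models to nonconvex projections and prove local convergence. Karpel et al. (2026) study regularized diagonal networks. Both concern explicit regularization, whereas we use none. Dherin (2023) identified the Lie bracket of task gradients as a harmful term in continual learning. That bracket is our second obstruction.

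**Mirror flow.** Gunasekar et al. (2021) and Li et al. (2022) study when Riemannian or reparametrized gradient flows are mirror flows, the latter through commuting vector fields. Azulay et al. (2021) use a change of time to obtain a mirror flow for fully connected networks. These works do not derive mirror structure from the ability to fit data. Part 1 of Theorem 3.1 is the perceptron argument for the quasi-additive updates of Grove et al. (2001). The single-task max-margin bias of mirror methods is due to Sun et al. (2023) and Pesme et al. (2024).

**Failures of particular methods.** Karimireddy et al. (2019) give counterexamples for stochastic sign descent. Baek et al. (2026) show that per-sample updates change the bias of Adam. The stochastic collapse of Chen et al. (2023) is related to our third obstruction.

**Borrowed ideas.** Deriving a potential from the absence of backward cycles follows Carathéodory's (1909) construction of entropy, and Lemma B.2 is an integrability calculation of Frobenius type. Appendix C uses the logarithmic comparator of Ji and Telgarsky (2018), with the shift of Wu et al. (2024).

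## B Proofs for Section 3

### B.1 Admissible Rules (Part 1 of Theorem 3.1)

Write $g(t)=g_{m(t)}(\underline w)$ and $c(t)=c(\underline w,g(t))$. For a $K$-admissible rule, (2) gives
$$
\frac{d}{dt}\nabla\Phi(w(t))=c(t)\,g(t).\tag{3}
$$
When $K<\infty$, this uses that $\nabla^2\Phi$ is constant. Let $u$ separate the data. On a bounded run, $c(t)\langle u,g(t)\rangle$ is bounded below by a positive constant. Then $\langle u,\nabla\Phi(w(t))\rangle\to\infty$, a contradiction. ∎

### B.2 Building Tasks

Fix a unit vector $u$ and write $w=v+su$ with $v\in u^\perp$. Fix $v_0\in u^\perp\setminus\{0\}$ and an orthonormal basis $e_1,\dots,e_{d-1}$ of $u^\perp$ with $e_1=v_0/\|v_0\|$.

For $a\in u^\perp$, let $N_a$ be the loss of the $2(d-1)$ points $\pm e_j$, with positive weights chosen so that
$$
\pi_j^+\sigma(\langle e_j,v_0\rangle)-\pi_j^-\sigma(-\langle e_j,v_0\rangle)=\langle e_j,a\rangle .
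$$
Then $N_a$ depends only on $v$. It is coercive on $u^\perp$, has a positive definite Hessian there, and satisfies $-\nabla N_a(v_0)=a$.

To **tilt by $\gamma>0$** is to replace each point $\pm e_j$ by $\pm e_j+\gamma u$. The tilted points are separated by $u$, and the gradient changes by $O(\gamma)$ on compact sets.

Finally, for $s_*\in\mathbb R$ put $x_*=u-s_*v_0/\|v_0\|^2$. Then
$$
\langle x_*,u\rangle=1,\qquad \langle x_*,v_0+su\rangle=s-s_* .\tag{4}
$$

### B.3 The First-Order Obstruction

**Lemma B.1.** *Suppose that $V(w_0,g_0)$ and $H(w_0)g_0$ are linearly independent for some $(w_0,g_0)$. Then there are three jointly separable tasks and a nonempty open set from which every run is trapped, for all $K$ and all small $h$.*

*Proof.* By continuity we may assume $w_0\ne0$.

*Step 1: cancelling velocities.* The gradient of a finite, differentiable, strictly convex function on $\mathbb R^d$ is a bijection onto an open convex set (Rockafellar, 1970, Theorem 26.5). Since $V(w_0,\cdot)$ is also odd, there are nonzero $z_j$ with
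$$
V(w_0,z_j)=(-\tfrac12)^jV(w_0,g_0),\qquad j\ge0 .
$$
We have $z_0=g_0$. By the inverse function theorem, $(-2)^jz_j\to H(w_0)^{-1}V(w_0,g_0)$, which is not parallel to $g_0$. Hence some consecutive pair $a=z_j$, $a'=z_{j+1}$ is linearly independent, and
$$
V(w_0,a)+2V(w_0,a')=0 .
$$
Choose a unit vector $u$, not parallel to $w_0$, with $\rho:=\langle u,a\rangle>0$ and $\langle u,a'\rangle>0$. Write $w_0=v_0+s_*u$ and use Appendix B.2. Then $\langle x_*,w_0\rangle=0$ and $a^\perp:=a-\rho x_*\in u^\perp$.

*Step 2: the tasks.* Tasks 2 and 3 each consist of the point $a'$ with weight $1/\sigma(\langle a',w_0\rangle)$. For $\lambda>0$, task 1 has the loss
$$
L_1(w)=N_{a^\perp}(w)+\lambda N_0(w)+\frac{2\rho}{\lambda}\,\ell(\lambda\langle x_*,w\rangle).
$$
Then $g_1(w_0)=a$ and $g_2(w_0)=g_3(w_0)=a'$. Moreover,
$$
\nabla^2L_1(w_0)=\nabla^2N_{a^\perp}(w_0)+\lambda A_1,\qquad A_1:=\nabla^2N_0(w_0)+\tfrac\rho2x_*x_*^\top\succ0 .
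$$

*Step 3: the trap.* The field $\bar V(w)=\sum_mV(w,g_m(w))$ vanishes at $w_0$. Its Jacobian there is $-\lambda B_1A_1$ plus a matrix independent of $\lambda$, where $B_1=\nabla_g^2\varphi(w_0,a)\succ0$. Put
$$
f(w)=\langle w-w_0,B_1^{-1}(w-w_0)\rangle.
$$
For a large fixed $\lambda$, we have $\langle\nabla f,\bar V\rangle<0$ on a punctured neighborhood of $w_0$. Choose $r>0$ so that this holds on the shell $\{r/2\le f\le r\}$, and so that $\langle e_1,w\rangle>0$ on $\{f\le2r\}$.

Now tilt by a small fixed $\gamma$. The tasks become jointly separable, the strict inequality on the shell persists, and $-e_1+\gamma u$ is misclassified throughout $\{f\le2r\}$.

One cycle maps $w$ to $w+h\bar V(w)+O(h^2)$ and stays within $O(h)$ of $w$, uniformly in $K$. For small $h$, it therefore decreases $f$ on the shell and maps $\{f\le r/2\}$ into $\{f\le r\}$. Every run started in $\{f<r\}$ stays in $\{f\le2r\}$. ∎

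### B.4 The Second-Order Obstructions

For a unit vector $u$, let $n(w)=H(w)^{-1}u$, and define
$$
\beta_w(x,y)=\big\langle Dn(w)[H(w)x],\,H(w)y\big\rangle\qquad(x,y\in u^\perp).
$$
For $a_1,a_2\in u^\perp$ and $a_3=-a_1-a_2$, define the **drag**
$$
b(w)=\frac{\beta_w(a_1,a_2)-\beta_w(a_2,a_1)}2-\frac1{2K}\sum_{m=1}^3\beta_w(a_m,a_m),\tag{5}
$$
where $1/\infty=0$. Replacing $u$ by $-u$ changes the sign of the drag.

**Lemma B.2.** *If the drag vanishes for all $w,u,a_1,a_2$, then the linear rule $H(w)g$ is $K$-admissible.*

*Proof.* Exchanging $a_1$ and $a_2$ shows that the two terms of (5) vanish separately. In particular, $\beta_w$ is symmetric.

*Case $K<\infty$.* Taking $a_2=0$ gives $\beta_w(a_1,a_1)=0$, so $\beta_w=0$. Since $H(w)u^\perp=n(w)^\perp$, the unit field $\nu=n/\|n\|$ satisfies $D\nu[\xi]=0$ whenever $\xi\perp\nu$.

Fix $w$ and $\xi\perp\nu(w)$, and follow the bounded vector field $\xi-\langle\xi,\nu\rangle\nu$ from $w$. Along this curve $\nu$ is constant, so the curve is the line $w+t\xi$. Hence $\nu$ is constant on the whole hyperplane $w+\nu(w)^\perp$.

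Nonparallel hyperplanes intersect, so all values of $\nu$ are parallel. Thus $H(0)H(w)^{-1}u$ is parallel to $u$ for every $u$. It follows that $H(w)$ is a positive scalar multiple of $H(0)$.

*Case $K=\infty$.* Let $X_x(w)=H(w)x$, with Lie bracket $[X_x,X_y]=DX_y[X_x]-DX_x[X_y]$. Differentiating the constant $\langle n,X_y\rangle=\langle u,y\rangle$ along $X_x$ gives $\beta_w(x,y)=-\langle n,DX_y[X_x]\rangle$. Symmetry of $\beta_w$ therefore gives
$$
\langle u,H^{-1}[X_x,X_y]\rangle=0\quad\text{whenever }u\perp x,y .
$$
Equivalently,
$$
[X_x,X_y]\in\operatorname{span}(X_x,X_y)\quad\text{at every point, for all }x,y.\tag{6}
$$

Let $X_1,\dots,X_d$ be the columns of $H$. For $i\neq j$, write $[X_i,X_j]=\kappa_{ij}X_j-\kappa_{ji}X_i$ with smooth coefficients. For distinct $i,j,k$, applying (6) to $X_i$ and $X_j+X_k$ gives $\kappa_{ij}=\kappa_{ik}$. Call this common value $\kappa_i$.

The one-forms $\omega^i=\sum_j(H^{-1})_{ij}\,dw_j$ are dual to the $X_i$. Put $\vartheta=\sum_i\kappa_i\omega^i$. From $d\omega^k(X_i,X_j)=-\omega^k([X_i,X_j])$ we get
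$$
d\omega^k=-\vartheta\wedge\omega^k .
$$
Differentiating gives $d\vartheta\wedge\omega^k=0$. Since $d\ge3$, we can evaluate this on $(X_i,X_j,X_k)$ with distinct indices, and we find $d\vartheta=0$.

So $\vartheta=df$ on $\mathbb R^d$, and each $e^f\omega^k$ is closed. Hence $e^fH^{-1}$ is the Jacobian of a map. It is symmetric, so it equals $\nabla^2\Phi$ for some $\Phi$. Thus $H=e^f(\nabla^2\Phi)^{-1}$. ∎

### B.5 From Drag to a Trap

Fix $u,a_1,a_2$, a nonzero $v_0\in u^\perp$, and $s_-<s_+$. Put $w_\pm=v_0+s_\pm u$, and **assume $b(w_+)>0$**.

Let $s_*=(s_-+s_+)/2$ and $F(s)=\mu\,\sigma(\lambda(s-s_*))$. Choose $\mu>2|b(w_-)|$ and then $\lambda$ large, so that
$$
F(s_-)>b(w_-),\qquad F(s_+)<b(w_+).\tag{7}
$$
For $\tau>0$, consider the three losses
$$
L_1^\tau=N_{a_1}+\frac{\tau\mu}{\lambda}\,\ell(\lambda\langle x_*,\cdot\rangle),\qquad L_2^\tau=N_{a_2},\qquad L_3^\tau=N_{a_3}.\tag{8}
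$$
We study paths with stages of length $\tau$, each divided into $K$ steps, that satisfy
$$
\dot w=-H(\underline w)\nabla L^\tau_{m(t)}(\underline w)+e(t).\tag{9}
$$
Let $Q=\{w:\|v-v_0\|\le\|v_0\|/2,\ s_--1\le s\le s_++1\}$.

**Lemma B.3.** *For every compact interval $\mathcal I\subset(s_-,s_+)$, there are $\varepsilon_0,r,\tau_0>0$ such that the following holds for $\tau\le\tau_0$. Suppose that $\|e(t)\|\le\varepsilon_0\tau$ while the path is in $Q$, and that a cycle starts with $\|v-v_0\|\le r$ and $s\in\mathcal I$. Then the path stays in $Q$ from then on.*

*Proof.* Constants below do not depend on $\tau$, $r$ or $\varepsilon_0\le1$. Let $Q'$ be defined like $Q$, with $\|v_0\|/4$ and $1/2$ in place of $\|v_0\|/2$ and $1$. For small $\tau$, a cycle started in $Q'$ stays in $Q$. Denote its starting point by $w$ and its endpoint by $w'$.

*Step 1: attraction to a thin tube.* The function $N=\sum_mN_{a_m}$ is minimized at $v_0$, because $\sum_ma_m=0$. Put $E=\sqrt{N(v)-N(v_0)}$. On $Q$ we have $E\asymp\|v-v_0\|\asymp\|\nabla N\|$, and
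$$
w'=w-\tau H(w)\nabla N(w)+O(\tau^2).\tag{10}
$$
A Taylor expansion of $N$ gives $E'^2\le(1-2c_1\tau)E^2+O(\tau^2E+\tau^4)$ for some $c_1>0$. Hence, for some $C_1$,
$$
E'\le(1-c_1\tau)E+C_1\tau^2,\qquad\|w'-w\|\le C_1(\tau E+\tau^2).\tag{11}
$$
Let $C_2=2C_1/c_1$. While $E>C_2\tau$, (11) gives $E-E'\ge c_1\tau E/2$ and $\|w'-w\|=O(E-E')$. The cycle endpoints therefore reach the tube $\{E\le C_2\tau\}$ after finitely many cycles, with total displacement $O(r)$.

For small $r$, they remain in $Q'$ during this phase and arrive with $s$ in a fixed compact subinterval of $(s_-,s_+)$. By (11), a cycle that starts in both the tube and $Q'$ ends in the tube, and $\|w'-w\|=O(\tau^2)$.

*Step 2: one cycle near an end of the tube.* Let $\bar w=v_0+\bar su$ be $w_+$ or $w_-$, and put
$$
S(w)=\langle n(\bar w),w-\bar w\rangle.
$$
Suppose that a cycle starts within $O(\tau)$ of $\bar w$. During stage $m$ we then have $\dot w=\xi_m+O(\tau)$, where $\xi_m=H(\bar w)a_m$. Expanding $n$ at $\bar w$ and integrating over the cycle,
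$$
S(w')-S(w)=\int\langle n(\underline w),\dot w\rangle\,dt-\int\big\langle Dn(\bar w)[\underline w-\bar w],\xi_{m(t)}\big\rangle\,dt+O(\tau^3).
$$

For the first integral, use $Hn=u$, $\nabla N_{a_m}\perp u$ and (4). It equals $\tau^2F(\bar s)+O(\varepsilon_0\tau^2+\tau^3)$.

In the second integral, the offset of the starting point from $\bar w$ contributes nothing, because $\sum_m\xi_m=0$. During stage $m$, the remaining displacement is
$$
\tau\sum_{j<m}\xi_j+t'\xi_m+O(\tau^2),
$$
where $t'$ is the time since the start of the stage, rounded down to the step grid. The integral of $t'$ over a stage is $\frac{\tau^2}2(1-\frac1K)$. Up to $O(\tau^3)$, the second integral is therefore
$$
\tau^2\Big[\sum_{j<m}\beta_{\bar w}(a_j,a_m)+\frac12\Big(1-\frac1K\Big)\sum_m\beta_{\bar w}(a_m,a_m)\Big]=\tau^2b(\bar w).
$$
The last equality follows by substituting $a_3=-a_1-a_2$. We conclude that
$$
S(w')-S(w)=\tau^2\big(F(\bar s)-b(\bar w)+O(\varepsilon_0+\tau)\big).\tag{12}
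$$

*Step 3: closing the tube.* Let $S_\pm$ be the functions $S$ associated with $w_\pm$. In the tube,
$$
S_\pm(w)=\langle H(w_\pm)^{-1}u,u\rangle\,(s-s_\pm)+O(\tau),
$$
and the coefficient is positive. For small $\tau$, the set
$$
\mathcal T=\{E\le C_2\tau,\ S_+\le0\le S_-\}
$$
therefore lies in $Q'$. By Step 1, some cycle endpoint lies in $\mathcal T$.

Let $w\in\mathcal T$. If $S_+(w)\le-\tau$, then $S_+(w')\le0$, because the cycle moves $w$ by $O(\tau^2)$. Otherwise $\|w-w_+\|=O(\tau)$. Then (7) and (12) give $S_+(w')<S_+(w)$, provided that $\varepsilon_0$ and $\tau$ are small.

The same argument, with the other inequality in (7), gives $S_-(w')\ge0$. So the cycle map sends $\mathcal T$ into itself. ∎

### B.6 Part 2 of Theorem 3.1

Let $V$ not be $K$-admissible. If $V(w,g)$ is not parallel to $H(w)g$ somewhere, apply Lemma B.1.

Otherwise $V=c\,Hg$, where $c=\langle V,g\rangle/\langle Hg,g\rangle>0$ extends continuously to $g=0$ by (1). So the linear rule $Hg$ is not $K$-admissible. By Lemma B.2, some drag $b(w_+)$ is nonzero. Changing the sign of $u$ if needed, we have $b(w_+)>0$. Moving $w_+$ slightly, we may write $w_+=v_0+s_+u$ with $v_0\ne0$. Take $s_-=s_+-1$ and any $\mathcal I$ with nonempty interior.

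For a small constant $\varepsilon>0$, set $\delta=\varepsilon h$ and $\tau=\delta h$. Take the tasks (8), tilt them by $\varepsilon\tau$, and multiply all weights by $\delta$. They have $6d-5$ points and are separated by $u$.

In the time variable $\delta t$, each stage has length $\tau$. By (1), a run satisfies (9) in $Q$ with
$$
\|e\|=O(\varepsilon\tau+\delta^2)=O(\varepsilon\tau).
$$
For small $\varepsilon$ and $h$, Lemma B.3 applies to every run started in
$$
\mathcal B=\{\|v-v_0\|<r,\ s\in\operatorname{int}\mathcal I\}.
$$
These runs stay in $Q$, where $\langle-e_1+\varepsilon\tau u,w\rangle\le-\|v_0\|/2+O(\tau)<0$. They are trapped. ∎

### B.7 Proof of Theorem 3.2

By Lemma B.2, choose $u,a_1,a_2$ and $v_0\neq0$ such that the analytic function $s\mapsto b(v_0+su)$ is not identically zero. Define $N$ and $E$ as in Lemma B.3, and consider the flow $\dot w=-H\nabla N$ started in $\mathcal B$.

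Along this flow, $v$ stays in a fixed compact sublevel set of $N$, on which $\|\nabla N\|\asymp E$. We also have
$$
\|\dot w\|^2\le-\lambda_{\max}(H)\,\dot N,\qquad\|\nabla N\|^2\le-\dot N/\lambda_{\min}(H).
$$
Multiplying these and using the bound on the condition number gives $\|\dot w\|\le-C(1+\|w\|)\dot E$. So $\ln(1+\|w\|)$ increases by at most $CE(0)$, and all these trajectories stay in a ball $\{\|w\|\le\rho\}$. In that ball, $E$ decays exponentially at a uniform rate.

By analyticity, there is $s_+>\rho+2$ with $b(v_0+s_+u)\ne0$. Since $K=\infty$, exchanging $a_1$ and $a_2$ reverses the drag and leaves $N$ unchanged. We may therefore assume that this drag is positive.

Apply Lemma B.3 with $s_-=-\rho-2$, $\mathcal I=[-\rho-1,\rho+1]$ and $\tau=h$. Use the tasks (8), tilted by $\varepsilon h$. For small $h$, their joint margin is at least $\varepsilon h$. Let $\mathcal B'$ be a ball containing $Q$ and $\{\|w\|\le\rho+1\}$. On $\mathcal B'$, the tilt and the permitted perturbation together give $\|e\|\le\varepsilon_0h$, if $\varepsilon$ is small.

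Choose $T$ such that all the trajectories above satisfy $\|v-v_0\|\le r/2$ from time $T$ on. Equation (10) holds on $\mathcal B'$, so a cycle is an Euler step for the flow, with local error $O(h^2)$. By Grönwall's inequality, the run follows the flow within $O(h)$ for $\lceil T/h\rceil$ cycles. For small $h$, it then meets the starting condition of Lemma B.3, and it is trapped as in Appendix B.6. ∎

## C Proofs for Section 4

Constants may depend on the rule, the data, $h$ and $w(0)$. We use $\sigma\le\ell$ and $\ell''\le\ell$. These imply $\|g_m\|,\|\nabla^2L_m\|\le CL_m$, so each $\ln L_m$ is Lipschitz. The gradients $g_m$ are also bounded.

### C.1 Loss Convergence (Proof of Theorem 4.1)

Let $\hat w$ be any vector with $\langle x_i,\hat w\rangle\ge1$ for all $i$, and put $\Lambda(t)=L_{m(t)}(\underline w)$.

We have $\|g(t)\|\le C\langle g(t),\hat w\rangle$. The difference $w-\underline w$ is zero if $K=\infty$ and bounded otherwise. Hence $\langle g,w-\underline w\rangle\le R_0\langle g,\hat w\rangle$ for a constant $R_0$. For $R\ge R_0$, convexity now gives
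$$
\langle g,w-R\hat w\rangle\le\langle g,\underline w-(R-R_0)\hat w\rangle\le Ce^{-R}-\Lambda .\tag{13}
$$

*Step 1: slow growth.* Let $D_\Phi(z,w)=\Phi(z)-\Phi(w)-\langle\nabla\Phi(w),z-w\rangle$. By (3), $\frac d{dt}D_\Phi(z,w)=c\langle g,w-z\rangle$. Assumption 4.1 gives
$$
D_\Phi(z,w)\ge\frac{\|w-z\|^2}{C(1+\|w\|+\|z\|)^{q_0}} .
$$
Fix a large $T$, and put $R=2\ln T$ and $\rho=(\ln T)^{(q+3)/(2-q_0)}$. As long as $t\le T$ and $\|w\|\le\rho$ on $[0,t]$, (13) yields
$$
D_\Phi(R\hat w,w(t))+\int_0^tc\Lambda\le CR^{q+2}+C\rho^q/T\le C(\ln T)^{q+2}.
$$
If $\|w(t)\|=\rho$, the first term would be at least $(\ln T)^{q+3}/C$, which is impossible. So the run exists on $[0,T]$. Both $\sup_{[0,T]}\|w\|$ and $\int_0^T\Lambda$ are bounded by powers of $\ln T$.

Take $T=(J+1)Mh$. Below, $P$ denotes a fixed power of $\ln J$ that may change from line to line.

*Step 2: one good cycle.* Some cycle $j\le J$ has $\int\Lambda\le P/J$ over that cycle. Since $\|\dot w\|\le P\Lambda$, its path has length at most $1$. Since the $\ln L_m$ are Lipschitz, $L(w_j)\le P/J$.

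*Step 3: a small loss stays small.* Suppose that $j\le J$ and $L:=L(w_j)\le J^{-1/2}$. Within distance $1$ of $w_j$, the speed is at most $PL$. So the whole cycle stays within $PL$ of $w_j$.

The bound on $D^2V$ and the identity $V(\cdot,0)=0$ give
$$
\|V(w',g)-H(w_j)g\|\le P(\|w'-w_j\|+\|g\|)\|g\|
$$
for $w'$ on the cycle. Therefore
$$
w_{j+1}-w_j=-hH(w_j)\nabla L(w_j)+O(PL^2).
$$
For large $J$, all margins at $w_j$ are positive, so $\sigma\ge\ell/2$ at these margins. Hence $\|\nabla L(w_j)\|\ge L/(2\|\hat w\|)$. Also $H(w_j)\succeq I/P$. A Taylor expansion gives
$$
L(w_{j+1})\le L-L^2/P+PL^3\le L .
$$
Starting from the cycle in Step 2, induction gives $L(w_J)\le P/J$. The same bound holds throughout the cycle that starts at $w_J$. ∎

### C.2 Directional Convergence (Proof of Theorem 4.2)

If finite differentiable convex functions converge pointwise to a finite differentiable function, then their values and gradients converge locally uniformly (Rockafellar, 1970, Theorems 10.8 and 25.7). The limit $\Psi$ is $p$-homogeneous and positive away from $0$. Hence, as $\|w\|\to\infty$,
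$$
\Phi^\sharp(w):=\langle\nabla\Phi(w),w\rangle-\Phi(w)=(p-1+o(1))\Psi(w),\qquad\|\nabla\Phi(w)\|=O(\|w\|^{p-1}).
$$

Let $\hat w$ be the max-margin solution. For $t$ beyond a large $t_0$, define
$$
R=\ln t+\sqrt{\ln t},\qquad Z=\langle\hat w,\nabla\Phi(w)\rangle,\qquad Y=\int_{t_0}^tZ\,dR .
$$
By (3) and (13),
$$
\frac d{dt}\big(\Phi^\sharp(w)-RZ+Y\big)=c\,\langle g,w-R\hat w\rangle\le C\,c\,e^{-R}.
$$
The right side is integrable, because $c(t)$ is bounded by a power of $\ln t$. Thus
$$
\Phi^\sharp(w)-RZ+Y\le C.\tag{14}
$$

By Appendix C.1, every margin of $w(t)$ is at least $(1-o(1))R$. The definition of $\hat w$ then gives $\Psi(w)\ge(1-o(1))R^p\Psi(\hat w)$. Using (14),
$$
\frac d{dR}\frac YR=\frac{RZ-Y}{R^2}\ge(p-1-o(1))R^{p-2}\Psi(\hat w).
$$
Integrating gives $Y\ge(1-o(1))R^p\Psi(\hat w)$. Using (14) again,
$$
0\le D_\Phi(R\hat w,w)=\Phi(R\hat w)+\Phi^\sharp(w)-RZ\le\Phi(R\hat w)-Y+C\le o(R^p).
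$$

Since $Y\ge0$ eventually, (14) also gives $\|w\|^p=O(R\|w\|^{p-1})$. So $w/R$ is bounded. Every limit point $\bar w$ of $w/R$ satisfies $D_\Psi(\hat w,\bar w)=0$, and strict convexity forces $\bar w=\hat w$. ∎

## D Proof for Section 5 (Corollary 5.2)

*The induced rule.* Let $W=AB$ and $G=g_{m(t)}(W)$, and put
$$
\hat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad\Sigma=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.
$$
Gradient flow reads $\dot\Theta=\hat G\Theta$, and $\dot W=AA^\top G+GB^\top B$. Write $\Theta(t)=U(t)\Theta(0)$, where $\dot U=\hat GU$ and $U(0)=I$.

Since $\hat G\Sigma+\Sigma\hat G=0$, we have $U^\top\Sigma U=\Sigma=U\Sigma U^\top$. So $\tilde\Gamma=\alpha UU^\top$ satisfies $\tilde\Gamma\Sigma\tilde\Gamma=\alpha^2\Sigma$. If $\tilde W$ is its upper right block, its diagonal blocks are therefore $(\alpha^2I+\tilde W\tilde W^\top)^{1/2}$ and $(\alpha^2I+\tilde W^\top\tilde W)^{1/2}$.

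When $\Theta(0)\Theta(0)^\top=\alpha I$, we have $\Theta\Theta^\top=\tilde\Gamma$. Then $W$ follows the linear rule
$$
H(W)G=(\alpha^2I+WW^\top)^{1/2}G+G(\alpha^2I+W^\top W)^{1/2},
$$
a formula that appears in Tu et al. (2024). This $H$ is analytic, satisfies $H\succeq2\alpha I$, and has condition number $O(1+\|W\|)$.

*Part 1.* Let $\rho=(\alpha^2+\|w\|^2)^{1/2}$. The radial and tangential eigenvalues of $H$ are $2\rho$ and $\rho+\alpha$. The radial potential with $\nabla\Phi=w/\sqrt{\rho+\alpha}$ satisfies $\nabla^2\Phi\,H=\sqrt{\rho+\alpha}\,I$ (compare Azulay et al., 2021). Theorems 4.1 and 4.2 apply with $q_0=1/2$ and $\Psi=\frac23\|w\|^{3/2}$.

*Part 2.* Every linear rescaled mirror flow satisfies (6). Indeed, in the coordinates $\nabla\Phi(w)$, each $X_x$ is a scalar function times the constant vector $x$.

For the present rule, $X_G(W)=2\alpha G+\frac1{2\alpha}(WW^\top G+GW^\top W)+O(\|W\|^4)$. Hence
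$$
[X_Y,X_Z](W)=(ZY^\top-YZ^\top)W+W(Y^\top Z-Z^\top Y)+O(\|W\|^3).
$$
Take the matrix units $Y=E_{11}$ and $Z=E_{21}$, and let $W=sE_{22}$. The bracket is $-sE_{12}+O(s^3)$, whereas $X_Y$ and $X_Z$ are multiples of $E_{11}$ and $E_{21}$. So (6) fails. Theorem 3.2 applies, with $\mathcal B$ the unit ball.

Now suppose only that $\|\Theta(0)\Theta(0)^\top-\alpha I\|\le\varepsilon'\alpha$, with $\varepsilon'\le1/4$. Then
$$
(1-\varepsilon')\tilde\Gamma\preceq\Theta\Theta^\top\preceq(1+\varepsilon')\tilde\Gamma,
$$
and therefore
$$
\|\tilde\Gamma\|\le\alpha+2\|\tilde W\|\le\alpha+2\|W\|+2\varepsilon'\|\tilde\Gamma\|.
$$
While $W\in\mathcal B'$, the matrix $\tilde\Gamma$ is thus bounded, and $\dot W=H(W)G+O(\varepsilon')$. If $\varepsilon'$ is a small multiple of $h$, Theorem 3.2 permits this perturbation, and $W$ is trapped.

For joint training, the same comparison gives $AA^\top\succeq\frac\alpha2I$ and $B^\top B\succeq\frac\alpha2I$, so $\dot L\le-\alpha\|\nabla L\|_F^2$. Separability gives $\|\nabla L\|_F\ge C^{-1}\min\{1,L\}$. Hence $L\to0$. ∎
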